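# How Much Throughput Does Weighted Fair Backpressure Guarantee?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The datacenter load-balancing algorithm of Supittayapornpong and Neely divides each link in proportion to backpressure requests. It abandons this rule when the requests exceed $K$ times the link capacity, and it is throughput optimal for every finite $K$. This paper determines what is lost when the cap $K$ is removed. The setting has bounded i.i.d. arrivals, loop-free routes, and at most $D$ commodities per link. The guarantees assume reconfiguration intervals long enough that packet rounding is negligible.

The uncapped algorithm guarantees exactly the fraction $2/(1+\sqrt D)$ of the capacity region. Below this threshold, the backlog of the original algorithm is bounded uniformly in $K$. Above it, the backlog can grow linearly in $K$. The uncapped algorithm achieves full throughput when every commodity has one ingress and one path. Single-path routing alone does not suffice: with many ingresses and arbitrary initial backlog, the guaranteed fraction is still $\Theta(1/\sqrt D)$.

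## I. Introduction

MaxWeight [2] assigns a whole link to the commodity with the largest differential backlog. When a slow control plane holds that decision for many slots, the other commodities must wait. Weighted fair queueing (WFQ) [3] avoids this wait, so differential backlogs are attractive as WFQ weights.

The algorithm in [1] takes this approach. Each commodity requests its differential backlog plus its previous allocation. Requests that do not fit are scaled down by a common factor, which is capped at $K$. Beyond the cap, a packet-filling procedure favors the largest requests. Throughput optimality is proven in [1] with a backlog bound linear in $K$. The switch heuristic in [1] then omits packet filling, which simulations suggest is rarely needed away from the capacity boundary. This raises a question: *up to what load can the cap be removed?*

Existing results on proportional sharing suggest that nothing is lost. Head-of-the-line proportional processor sharing [4], the Proportional Scheduler [5], [6], and queue-proportional rate allocation [7] are maximally stable. However, they use queue lengths rather than differences, and their routing is prescribed. Link-sharing backpressure [8] keeps throughput optimality by sharing only the capacity that commodities of higher pressure cannot use. Shares proportional to pressure also appear in traffic signal control [9]. None of these works determines the throughput of the rule studied here.

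A small example shows the difficulty. Each of two commodities owns two unit links. A commodity may use its own links in parallel, and it may also cross the other two in series. The network can carry rate $2$ per commodity. Now suppose both sources hold a large backlog $u$. On each link, the owner has differential $u$ and the visitor has differential $u/2$. Their shares are $2/3$ and $1/3$, so each commodity delivers only $5/3$. Since WFQ depends only on ratios, further backlog does not correct the waste.

This paper establishes the following worst-case fractions of the capacity region for $K=\infty$, in the sense of Definition 2.

| Routing | Ingresses per commodity | Guaranteed fraction |
|---|---|---|
| Multipath | one or many | exactly $\gamma_D=2/(1+\sqrt D)$ |
| Single path | one | $1$ |
| Single path | many | $\Theta(1/\sqrt D)$ |

For example, $\gamma_2\approx0.83$ and $\gamma_9=1/2$. The last row has a different cause from the first, because no packet can take a detour. Instead, groups of commodities block one another in rotation. Instability by cyclic starvation goes back to [10], [11], and the use of many queues to imitate priority appears in [12].

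Section II gives the model, and Section III proves the guarantees. Section IV develops tools for the counterexamples in Sections V and VI. All results concern the queueing model of [1]. The hashing, finite buffers, and TCP traffic of its heuristic are not modeled.

## II. System Model and Algorithm

### A. Topology and Traffic

A switch $i$ keeps a queue $v=(i,d)$ for each commodity $d$ that it serves. The allowed next hops of a commodity are loop-free and lead from every queue to the destination. A link to a destination carries only that commodity and has zero backlog at its head. At most $D$ commodities may use any link. Routing is *single-path* if every queue has exactly one outgoing link.

The control plane acts every $T$ slots. Time $t$ is counted in these intervals, and traffic is counted in units of $T$ packets. Link $e$ then has capacity $c_e$ per interval, and one packet has size $\sigma=1/T$. Capacities are multiples of $\sigma$. Divisible traffic is covered by setting $\sigma=0$.

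Arrival vectors are bounded and i.i.d. across slots. Queue $v$ has backlog $q_v(t)$ and mean external arrivals $a_v$ per interval. It is an *ingress* if $a_v>0$. For $e=(i,j)$, define
$$w_e^d=q_i^d-q_j^d,\qquad W_e=\sum_d[w_e^d]_+ ,$$
where sums run over the commodities allowed on $e$.

### B. The Algorithm

For a cap $K\in[1,\infty]$, let
$$y_e^d(t)=w_e^d(t)+x_e^d(t-1),\qquad k_e(t)=\max\Big[1,\min\Big[K,\frac1{c_e}\sum_d[y_e^d(t)]_+\Big]\Big].$$
By [1, Theorem 1], the allocation $x_e(t)$ of Algorithm 1 in [1] solves
$$\text{maximize }\ \sum_d\Big(y_e^dx_e^d-\frac{k_e}{2}(x_e^d)^2\Big)\quad\text{subject to }\ \sum_dx_e^d\le c_e \tag{1}$$
over nonnegative multiples of $\sigma$. The cap is *inactive* if $\sum_d[y_e^d]_+\le Kc_e$. The case $K=\infty$ is the *uncapped algorithm*. Destination links are always allocated their full capacity.

The data plane transmits $r_e^d\le x_e^d$. Equality holds if the sending queue starts the interval with backlog at least $\beta$, the largest total outgoing capacity of a switch. Two facts follow from (1) for every $K$:

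* **(F1)** If $w_e^d\le-c_e$, then $r_e^d=x_e^d=0$.
* **(F2)** If $d$ is the only commodity on $e$ and $w_e^d\ge\beta$, then $r_e^d=c_e$.

### C. Load and Stability

**Definition 1.** The *load* $\rho$ is the least number for which some nonnegative flow $f$ on the allowed links has net outflow $a_v$ at every queue and satisfies $\sum_df_e^d\le\rho c_e$ on every link.

Define
$$\bar q=\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\mathbb E\|q(\tau)\|_1.$$
The network is *strongly stable* if $\bar q<\infty$. For a fixed network with $\rho<1$ and fixed $T$, [1, Theorem 2] gives $\bar q=O(K)$.

**Definition 2.** The *guaranteed fraction* of a class of networks is the supremum of those $\gamma$ with the following property. Every network in the class with load below $\gamma$ is strongly stable under the uncapped algorithm, from every initial state, for all sufficiently large $T$.

## III. Throughput Guarantees

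In this section, $O(1)$ terms do not depend on $t$, $T$, or $K$. A ratio with denominator $W_e=0$ is read as zero.

### A. Proportional Shares

**Lemma 1.** When the cap is inactive on $e$,
$$\big|W_er_e^d-c_e[w_e^d]_+\big|\le\sigma W_e+O(1), \tag{2}$$
$$w_e^dr_e^d\ge c_e\frac{[w_e^d]_+^2}{W_e}-\sigma[w_e^d]_+-O(1). \tag{3}$$
Both bounds also hold with $x_e^d$ in place of $r_e^d$.

*Proof.* The claim is immediate for destination links. On any other link, drop the index $e$. The real-valued solution of (1) is $\hat x^d=c[y^d]_+/Y$, where $Y=\max[c,\sum_d[y^d]_+]$.

Each $x^d$ equals $\hat x^d$ rounded up or down to a packet. Indeed, a coordinate above its ceiling can be lowered with gain. Raising a coordinate that is below its floor gains at least $k\sigma^2/2$. If the link is full, room is made by lowering a coordinate that exceeds its real value, which loses less than $k\sigma^2/2$.

The previous allocations sum to at most $c$. Hence $W\le Y\le W+c$ and $0\le[y^d]_+-[w^d]_+\le c$, which give $|W\hat x^d-c[w^d]_+|\le2c^2$. This proves (2) for $x^d$. If $r^d<x^d$, then $[w^d]_+<\beta$, so $0\le Wr^d\le Wx^d\le\sigma W+O(1)$. Thus (2) holds for $r^d$.

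When $w^d>0$, multiplying (2) by $w^d/W\le1$ gives (3). When $w^d\le0$, (3) follows from (F1). ∎

### B. Stability Analysis

For fixed weights $\theta_v>0$, the conditional one-interval drift of $\frac12\sum_v\theta_vq_v^2$ is at most the conditional expectation of
$$O(1)+\sum_v\theta_vq_va_v-\sum_{e=(i,j)}\sum_dr_e^d\big(\theta_i^dq_i^d-\theta_j^dq_j^d\big). \tag{4}$$
If (4) is at most $C-\epsilon\|q\|_1$, a telescoping sum gives $\bar q\le C/\epsilon$. The first theorem follows the standard argument for approximate MaxWeight [13].

**Theorem 1.** Suppose that $\epsilon=\gamma_D-\rho-D\sigma/\min_ec_e$ is positive. Then $\bar q\le C/\epsilon$ for every $K\in[1,\infty]$, where $C$ does not depend on $K$ or $T$.

*Proof.* Let $z\in[0,1]^D$ have largest entry $1$. Since $z_d^2-\gamma_Dz_d\ge-\gamma_D^2/4$,
$$\sum_d(z_d^2-\gamma_Dz_d)\ge1-\gamma_D-(D-1)\gamma_D^2/4=0.$$
Put $M_e=\max_d[w_e^d]_+$. Rescaling gives $\sum_d[w_e^d]_+^2\ge\gamma_DM_eW_e$. When the cap is inactive, (3) therefore yields
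$$\sum_dw_e^dr_e^d\ge(\gamma_Dc_e-D\sigma)M_e-O(1). \tag{5}$$

When the cap is active, let $x'$ be the uncapped allocation for the same requests $y$. It solves (1) with some $k'>K$. Adding the optimality inequalities for $x$ and $x'$ shows that $\|x\|_2\ge\|x'\|_2$. Optimality of $x$ then gives $y\cdot x\ge y\cdot x'$. Since $y\cdot x=w\cdot r+O(1)$ and $y\cdot x'=w\cdot x'+O(1)$, inequality (5) holds in this case too.

The flow of Definition 1 gives
$$\sum_vq_va_v=\sum_{e,d}f_e^dw_e^d\le\rho\sum_ec_eM_e.$$
With $\theta\equiv1$, expression (4) is thus at most $O(1)-\epsilon\sum_ec_eM_e$. Every backlog is a sum of differentials along a path to the destination, so $\sum_eM_e\ge\max_vq_v$. ∎

The next theorem uses inverse-rate weights, as Bonald and Massoulié [14] do for bandwidth sharing.

**Theorem 2.** Suppose that routing is single-path and each commodity has at most $J$ ingresses. Omit queues that no traffic can reach, and let $a_{\min}$ be the smallest positive arrival rate. The uncapped algorithm is strongly stable if
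$$\rho\,(J+\sigma/a_{\min})<1.$$
In particular, for $J=1$ it supports any load $\rho<1$ when traffic is divisible or $T$ is large enough.

*Proof.* Let $\lambda_v\ge a_{\min}$ be the total rate routed through $v$, and take $\theta_v=1/\lambda_v$. These weights do not increase along a route. Hence the last sum in (4) is at least $\sum_{e,d}r_e^dw_e^d/\lambda_i^d$.

On link $e=(i,j)$, it holds that $\sum_d\lambda_i^d\le\rho c_e$. Inequality (3) and the Cauchy–Schwarz inequality give
$$\sum_d\frac{r_e^dw_e^d}{\lambda_i^d}\ge\Big(\frac1\rho-\frac\sigma{a_{\min}}\Big)W_e-O(1).$$
Also,
$$\sum_v\theta_vq_va_v\le\sum_{v\text{ ingress}}q_v\le J\sum_eW_e.$$
Expression (4) is therefore at most $O(1)-(1/\rho-\sigma/a_{\min}-J)\sum_eW_e$. The bound $\sum_eW_e\ge\max_vq_v$ completes the proof. ∎

## IV. Reservoirs and Chains

Both counterexamples use a large, suitably divisible integer $m$, chosen after all other network parameters. From now on, one traffic unit stands for $Tm$ packets. This does not change the form of the algorithm, and it makes $\sigma\le1/m$ for every $T$.

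A *reservoir* is a line of at least $m$ switches serving one commodity, joined by links of capacity $B$. Traffic enters only its first queue and leaves only its last, in each case by at most $B$ per interval. Its *level* is its average backlog per queue. A destination has level zero.

A *chain* is a path of one commodity from the end of a reservoir to the start of another reservoir, or to the destination. Its interior queues have no other inlet or outlet. The number and lengths of chains do not depend on $m$.

Initially, the queues within each reservoir are equal and all other queues are empty. Constants in $O(\cdot)$ do not depend on $m$, while those in $O_m(\cdot)$ may.

**Lemma 2.** The following hold for every $K$.

(a) Every queue in a reservoir stays within $O_m(1)$ of the reservoir's level.

(b) If a chain link is the only outlet of its tail and the only inlet of its head, its differential stays above $-O(1)$.

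(c) From any time onward, a queue without external arrivals is at most $O(1)$ above the larger of its starting value and the running maximum of its upstream neighbors.

*Proof.* A reservoir link with differential at least $\beta$ carries $B$ by (F2), so its differential cannot increase. With differential at most $-B$, it carries nothing, so its differential cannot decrease. Increments are bounded, which proves (a). In (b), only transmission on the link itself can lower the differential, and (F1) applies. Part (c) also follows from (F1). ∎

A *window of scale $L$* is a run of $\tau=\lceil\sqrt m\,L\rceil$ intervals during which all queues are at most $3L$. An overline denotes the average over a window. The notation $o(1)$ refers to $m\to\infty$, uniformly over arrival sequences and over $L\ge L_0(m)$. The threshold $L_0(m)$ is chosen so that the $O_m(1)$ errors from Lemma 2 are $o(L)$.

For a chain $P$, let $R_P$ be the average rate on its first link. Let $\Delta_P$ be its upstream level minus its downstream level at the start of the window.

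**Lemma 3.** During a window, each level changes by $o(L)$, and every link of $P$ has average rate $R_P+o(1)$ for that chain. If $P$ belongs to commodity $d$, then
$$\overline{\sum_{e\in P}w_e^dr_e^d}=\Delta_PR_P+o(L). \tag{6}$$

*Proof.* A level changes by $O(\tau/m)=o(L)$. The volumes sent on two links of $P$ differ by $O(L)=o(\tau)$. Summation by parts gives
$$\sum_{e\in P}w_e^dr_e^d=q_{\rm start}r_{\rm first}-q_{\rm end}r_{\rm last}-\sum_{v\text{ interior}}q_v(t)\,[q_v(t+1)-q_v(t)].$$
Over the window, the last sum telescopes to $O(L^2+\tau)=o(L\tau)$. Lemma 2(a) then gives (6). ∎

## V. The Exact Threshold under Multipath Routing

### A. The Network

Fix $D\ge2$ and $\rho\in(\gamma_D,1)$. The function
$$\Gamma(z)=\frac{1+(D-1)z^2}{1+(D-1)z}$$
equals $\gamma_D$ at $z=1/(1+\sqrt D)$. Choose integers $0<p<n$ with $\gamma'=\Gamma(p/n)<\rho$.

There are $D$ commodities, each with one reservoir of $m$ switches and $B=Dn$. Commodity $g$ *owns* a grid of vertex-disjoint unit links, arranged in $p$ rows and $n$ columns.

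* The owner has one chain down each column.
* Every other commodity has one chain along each row.

Further unit links join the reservoirs to the grids, join consecutive grid links, and lead to the destinations. Column chains are padded with unit links so that all chains have equal length.

In each slot, each reservoir independently receives $B/T$ units with probability $\rho/D$, and nothing otherwise. Its arrival rate is $\rho n$. Routing along columns achieves load $\rho$. This is optimal, since every packet crosses at least $p$ of the $Dpn$ grid links.

### B. Delivery Rate

At the start of a window, let $L$ be the largest backlog, let $u_d$ be the level of commodity $d$, and put $U=\sum_du_d$. By Lemma 2, all queues stay below $L+o(L)$ during the window. Call the state *regular* if $U\ge L/2$.

**Lemma 4.** Suppose that $L\ge L_0(m)$ and the cap is inactive during the window.

(a) At the end of the window, every queue of commodity $d$ is at most $u_d+o(L)$.

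(b) If the starting state is regular, the average total delivery rate is at most $Dn\gamma'+o(1)$.

*Proof.* Fix $\eta>0$ and a chain $P$ of commodity $d$ with $\ell$ links. While its first interior queue exceeds $u_d+\eta L$, the chain receives nothing. During that time, some later link has differential at least $\eta L/\ell$. By (2), that link carries at least $\eta/(3D\ell)-o(1)$.

The contents of the chain need only $O(L)$ units of transmission to leave. This period therefore lasts $O(L/\eta)=o(\tau)$ intervals. Afterwards, Lemma 2(b),(c) bound both the queues of $P$ and the sum of its positive differentials by $u_d+\eta L+O(1)$. Since $\eta$ is arbitrary, this proves (a) and
$$\overline{\sum_{e\in P}[w_e^d]_+}=u_d+o(L). \tag{7}$$

For (b), let $X_g^d$ be the average rate of commodity $d$ through grid $g$. Sum $\overline{W_e}$ over the links of all chains through that grid. By (7), the result is $S_g+o(L)$, where
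$$S_g=nu_g+p(U-u_g)\ge L/2.$$
A visitor $d\ne g$ contributes $pu_d+o(L)$ to this sum. Apply (6), (3), and the Cauchy–Schwarz inequality over links and time to obtain
$$u_dX_g^d\ge\frac{(pu_d)^2}{S_g}-o(L).$$
Hence $X_g^d\ge p^2u_d/S_g-o(1)$. When $u_d=o(L)$, this bound holds trivially.

The total capacity of the grid gives $pX_g^g+n\sum_{d\ne g}X_g^d\le pn+o(1)$. Therefore
$$\sum_dX_g^d\le n-p(n-p)\,\psi(u_g/U)+o(1),\qquad\psi(z)=\frac{1-z}{p+(n-p)z}.$$
The function $\psi$ is convex, so $\sum_g\psi(u_g/U)\ge D\psi(1/D)$. Up to $o(1)$, the total delivery rate is at most
$$Dn-\frac{Dp(n-p)(D-1)}{n+p(D-1)}=Dn\gamma'.\qquad∎$$

### C. Instability Analysis

**Theorem 3.** For every $D\ge2$ and $\rho\in(\gamma_D,1)$, there is a network of load $\rho$ with $D$ commodities, each having one ingress and paths of equal length, with the following properties. For every $T$, when the network starts empty:

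(i) If $K=\infty$, then $\liminf_t\|q(t)\|_1/t>0$ almost surely.

(ii) For finite $K$, it holds that $\bar q=\Theta(K)$ as $K\to\infty$. The constants depend on the network and on $T$.

*Proof.* Put $\epsilon=Dn(\rho-\gamma')/3$ and fix a large $m$. For $K\ge4$, the cap is inactive in every window that starts with $L<K/(4D)$. For such windows with $L\ge L_0(m)$, Lemma 4 gives two cases.

* From a regular state, the delivery rate is at most $Dn\rho-2\epsilon$, and the next state is regular.
* From an irregular state, $L$ falls to at most $2L/3$.

By the strong law of large numbers, there is a constant $M$ with the following property. With probability at least $1/2$, the arrivals in the next $t$ intervals exceed $(Dn\rho-\epsilon)t-M$ for all $t$. On this event, starting from a regular state, the total backlog $Z$ has increased by at least $\epsilon t-M$ at each window boundary $t$.

In regular states, $mL/2\le Z\le O(m)L$. Thus there is a constant $L_1$ such that a regular start with $L\ge L_1$ keeps every later scale above $L_0(m)$ on this event. Within a window, $Z$ changes by only $o(Z)$. Growth is therefore linear until $L$ reaches $K/(4D)$.

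Now consider any reachable state with $L<K/(4D)$. Within $O_m(L)$ intervals, the state becomes regular with $L\ge L_1$, or it satisfies $L<L_1$. In the latter case, a fixed number of intervals with maximal arrivals produces a regular state with $L\ge L_1$. This follows from Lemma 2, because $B$ exceeds the outlet capacity $n+(D-1)p$ of each reservoir. Such a run has fixed positive probability.

Hence there is $\pi>0$, independent of $K$ and of the state, such that linear growth begins within $O_m(L+1)$ intervals with probability at least $\pi$. For $K=\infty$, Lévy's zero–one law gives (i).

For large finite $K$, from every reachable state, $L$ attains $K/(4D)$ within $O_m(K)$ intervals with probability at least $\pi$. Bounded increments keep it above half that value for $\Omega(K)$ further intervals. Every block of $C'K$ intervals, for a suitable constant $C'$, thus has expected summed backlog $\Omega(K^2)$. This gives $\bar q=\Omega(K)$. The matching upper bound is [1, Theorem 2]. ∎

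## VI. Single-Path Routing

### A. Intuition

A commodity that enters through many thin branches places its backlog pressure on each of them. When thin branches of many commodities share a link, their combined weight overwhelms a single merged stream of comparable rate. The merged stream backs up and shuts off its own branches. The following network arranges these effects in a ring, so that only a few groups transmit at a time.

### B. The Network

Fix $\delta=10^{-3}$ and an integer $N\ge10^6$. Set
$$n=7N^2/\delta^2,\qquad a=100/(\delta N),\qquad B=1.$$
There are $N$ groups, indexed modulo $N$, with $n$ commodities each. Every commodity has:

* a *hub*, which is a reservoir of $m$ switches;
* a *trunk*, which is a chain of unit links from the hub to the destination;
* a *feeder*, which is a source reservoir of $am^2/4$ switches with arrival rate $a/2$, joined to the hub by a private link of capacity $1/2$;
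* $\delta n$ *branches*, each a chain to the hub from its own source reservoir of $am^2/n$ switches with arrival rate $a/n$.

Each group has $\delta n$ *rails*. A rail is a path of unit links that carries one branch of every commodity in the group. A branch consists of a private link of capacity $1/n$, then its rail, then another private link of capacity $1/n$.

Group $g$ *crosses* every group except $g$ and $g+1$. For each crossed group, divide its $n$ trunks into $\delta n$ sets of size $1/\delta$. Rail $j$ of group $g$ shares one unit link with each trunk in set $j$. All these shared links are vertex-disjoint. They are joined along rails and trunks, in any order, by further unit links.

Routing is single-path, and each link carries at most $n+1$ commodities. A rail is offered rate $a$, and a trunk is offered rate $a(1/2+\delta)$. Every link of capacity $1/n$ or $1/2$ has utilization $a$. The load is therefore at most $2a$.

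### C. Rails and Hubs

Start the clock at a large time $t_0$, and divide time into successive windows of scale $L(t)=t/m^2$. Measure levels in units of $L(t)$, and let $s=m\ln(t/t_0)$. Interpolate the normalized hub levels $h$ linearly in $s$ between window boundaries. Rates at time $s$ mean averages over the current window. Then
$$dh/ds=\text{inflow rate}-\text{trunk rate}+o(1).$$

The analysis first assumes the following condition, which is verified in the proof of Theorem 4:
$$\text{branch source levels lie in }[1-\tfrac\delta2,\,1+\tfrac\delta2],\qquad\text{feeder levels lie in }[2-\delta,\,2+\delta]. \tag{8}$$
Hubs start at levels at most $2$. By Lemma 2, all queues then stay below $(2+2\delta)L(t)$.

For a given group, let $\phi$ be the fraction of its hubs with $h\le1-\delta$. Let $b$ be the fraction with $|h-1|<\delta$.

**Lemma 5.** Assume (8), $K=\infty$, and $m$ large. The total rate $R$ of each rail of a group satisfies
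$$\phi-1/N\le R\le\phi+b+o(1). \tag{9}$$
Every hub satisfies $dh/ds\le1/2+2\delta$. If $R_1,R_2,\dots$ are the rates of the rails that meet its trunk, then
$$dh/ds\le\sum_iR_i-\tfrac12+2\delta\qquad\text{when }h\ge\delta, \tag{10}$$
$$dh/ds\ge\max_iR_i-\tfrac12-\delta\qquad\text{when }h\le2-2\delta. \tag{11}$$

*Proof.* Every branch $P$ has $R_P\le1/n$. By (F1), the left side of (6) is at least $-O(1)$. If the hub of $P$ has $h\ge1+\delta$, then $\Delta_P\le-(\delta/2-o(1))L$, so $R_P=o(1)$. This proves the upper bound in (9).

For the lower bound, let $V_e$ be the total positive differential of the rail's branches on link $e$. On a unit link,
$$nc_e\sum_{d\text{ on the rail}}\frac{[w_e^d]_+^2}{W_e}\ge\frac{V_e^2}{W_e}\ge V_e-(W_e-V_e).$$
On a private link of capacity $1/n$, the left side equals $V_e$. The difference $W_e-V_e$ is nonzero on at most $N/\delta$ links, and is at most $3L$ there. The positive differentials of a branch sum to at least $[\Delta_P]_+-o(L)$. Multiplying (3) by $n$, summing over the branches, and using (6) gives
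$$\sum_P[\Delta_P]_+(1-nR_P)\le3LN/\delta+o(L).$$
All terms on the left are nonnegative. Branches whose hubs satisfy $h\le1-\delta$ have $\Delta_P\ge(\delta/2-o(1))L$. Their total shortfall from rate $1/n$ each is thus at most
$$6N/(n\delta^2)+o(1)\le1/N.$$
This proves (9).

Next consider a trunk of commodity $d$, and let $z_e$ be the rate of the other commodities on its link $e$. Applying (2) to those commodities gives
$$[w_e^d]_+^2/W_e\ge[w_e^d]_+(1-z_e)-o(L).$$
By Lemma 2(b), the positive differentials of the trunk sum to $(h+o(1))L$ throughout the window. For $h\ge\delta$, relations (3) and (6) therefore give trunk rate at least $1-\sum_iR_i-o(1)$. Link capacity gives trunk rate at most $1-\max_iR_i+o(1)$.

The inflow to a hub is always at most $1/2+\delta$. By (F2), the feeder supplies $1/2$ when $h\le2-2\delta$. These bounds prove the remaining claims. ∎

Call a group *open* if all its hubs are at most $1-\delta$, and *closed* if all are at least $1+\delta$. Call it *low* if all are at most $\delta$, and *high* if all are at least $2-2\delta$. Lemma 5 gives four rules.

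**(R1)** If a group is crossed by an open group, its hubs rise at speed at least $0.49$ while below $2-2\delta$. Its trunks carry at most $1/N+o(1)$.

**(R2)** If all groups crossing a group are closed, its hubs fall at speed at least $0.49$ while above $\delta$.

**(R3)** Below level $2-2\delta$, no hub moves faster than $0.51$.

**(R4)** Suppose that the hubs of a group start within $4\delta$ of one another. Suppose also that, for a period of length at most $2.3$, all but one of the groups crossing it are closed. If each hub of the exceptional group spends time at most $5\delta$ in $(1-\delta,1+\delta)$, then the hubs of the first group stay within $21\delta$ of one another.

To prove (R4), take two hubs with $h-h'>4\delta$. Then (10) applies to $h$ and (11) applies to $h'$. By (9),
$$d(h-h')/ds\le b+5\delta,$$
where $b$ refers to the exceptional group. Since $\int b\,ds\le5\delta$, the difference never exceeds $4\delta+5\delta+11.5\delta<21\delta$.

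### D. The Rotation

Define *configuration $g$* by four conditions: group $g$ is low, all other groups are closed, the hubs of group $g+1$ are at most $1.1$, and group $g+2$ is high.

**Lemma 6.** Under the assumptions of Lemma 5, configuration $g$ leads to configuration $g+1$ after a time in $[3.8,4.6]$ on the $s$ scale. During this step, all groups outside $\{g,g+1\}$ are closed. The trunks of groups outside $\{g,g+1,g+2\}$ carry at most $1/N+o(1)$.

*Proof.* Measure $s$ from the start of the step.

*Group $g+1$ opens.* Let $s_1$ be the first time that a hub of group $g$ reaches $1-\delta$. Until then, group $g$ is open. By (R1), all groups outside $\{g,g+1\}$ stay closed, and group $g+2$ stays high.

Since $g$ does not cross $g+1$, rule (R2) applies to group $g+1$. That group opens within time $0.21$. Each of its hubs passes through $(1-\delta,1+\delta)$ in time less than $5\delta$. Once it is open, (R1) applies to group $g$. Together with (R3), this gives $1.9\le s_1\le2.3$.

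At time $s_1$, the hubs of group $g+1$ are at most $0.2$. By (R4), the hubs of group $g$ lie in $[0.9,1-\delta]$.

*Group $g$ closes.* Let $s_2$ be the first later time that a hub of group $g+2$ falls to $1+\delta$. Before $s_2$, as long as group $g+1$ is open, all groups outside $\{g,g+1\}$ stay closed. This follows from (R1) and the definition of $s_2$. Rule (R2) then keeps the hubs of group $g+1$ at most $0.2$. Hence that group remains open until $s_2$.

By (R1), group $g$ closes within time $0.21$ after $s_1$. Each of its hubs passes through $(1-\delta,1+\delta)$ in time less than $5\delta$. Since $g+1$ does not cross $g+2$, rule (R2) then applies to group $g+2$. Together with (R3), this gives $1.9\le s_2-s_1\le2.3$. By (R4), the hubs of group $g+2$ lie in $[1+\delta,1.1]$ at time $s_2$.

Throughout $[0,s_2]$, rule (R2) applies to group $g+1$, and (R1) applies to every group outside $\{g,g+1,g+2\}$. Since $s_2\ge3.8$, group $g+1$ is now low and group $g+3$ is high. This is configuration $g+1$. ∎

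### E. Instability Analysis

**Theorem 4.** There is an absolute constant $C$ with the following property. For every sufficiently large $D$, there are a single-path network with at most $D$ commodities per link and arrival rates of load at most $C/\sqrt D$ at which the uncapped algorithm is unstable from some initial backlog.

More precisely, take any $T$ and any i.i.d. arrivals with these rates that are bounded by the capacities of the ingress links. For every $\xi>0$, there is an initial backlog from which $\|q(t)\|_1$ grows linearly with probability at least $1-\xi$.

*Proof.* Choose the largest $N$ with $n+1\le D$. The load is at most $2a=O(1/N)=O(1/\sqrt D)$.

Start in configuration $0$, with branch sources at level $1$ and feeders at level $2$. Up to packet rounding, a source with arrival rate $\lambda$ then holds $\lambda t_0$ units. For large $t_0$, the strong law gives the following event probability at least $1-\xi$: for every source and every $t\ge t_0$, the arrivals since $t_0$ differ from their mean by at most $\delta\lambda t/4$. Work on this event.

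While (8) holds, Lemma 6 applies repeatedly. A full rotation has length $S\in[3.8N,4.6N]$. During it, $t$ changes by a factor $1+o(1)$, so averages in $s$ and in $t$ agree up to $o(1)$.

Each group is closed in all but two steps of a rotation. A branch therefore uses at most the fraction $9.2/S+o(1)\le3/N$ of its outlet capacity.

A feeder sends no more than the trunk's output plus the increase in the hub's contents. The trunk carries at most $1/N+o(1)$ in all but three steps. The feeder's average rate is thus at most
$$\frac{3(4.6)+2.1}{S}+\frac1N+o(1)\le\frac{5.5}{N}.$$

In each full rotation, every source therefore uses at most the fraction $11/N$ of its outlet capacity. Its arrival rate is the fraction $a$ of that capacity, and $11/(Na)<\delta/8$. An incomplete rotation lasts only $o(t)$ intervals. The contents of each source thus differ from $\lambda t$ by at most
$$(\delta/4+\delta/8+o(1))\,\lambda t.$$
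This is strictly inside the tolerance $\delta\lambda t/2$ allowed by (8). Normalized levels change by $o(1)$ per window, so (8) never fails. Every source backlog grows linearly. ∎

Theorems 1 and 4 together show that the guaranteed fraction under single-path routing is $\Theta(1/\sqrt D)$.

## VII. Conclusion

This paper showed that the cap in the algorithm of [1] is necessary for throughput optimality. When rounding is negligible, proportional sharing alone guarantees exactly $2/(1+\sqrt D)$ of the capacity region. The same threshold separates loads at which backlog is bounded uniformly in $K$ from loads at which it can be linear in $K$. One path and one ingress per commodity restore full throughput, while dropping either condition reduces the guarantee to order $1/\sqrt D$.

The counterexamples are worst-case constructions rather than standard datacenter topologies. Theorem 4 starts from a loaded network, and its unoptimized constant is large, so it is informative only as $D$ grows. The best single-path constant and the guarantee on Clos networks remain open.
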